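# Learning Kernel Graphical Models by Gaussian Relaxation: Guarantees and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise graphical model with kernel sufficient statistics can be fitted cheaply by passing its averaged kernel matrix to a Gaussian solver. We prove graph recovery guarantees for this relaxation that need no tree structure, weak coupling, correlation decay or incoherence. Our main inequality bounds the error at a node by two quantities: a one-variable defect of the kernel, and the random-walk capacity of the node. For features uniform on the unit sphere of $\mathbb R^m$, the relaxation recovers all but $O(p/m)$ of the $p$ neighborhoods from $O(\ln p)$ samples. On two-dimensional lattices it recovers the whole graph once $m$ exceeds a constant independent of $p$. On three-dimensional lattices it can make $\Omega(p/m)$ errors with unlimited data, so the worst-case threshold for exact recovery is $m\asymp p$. We also prove exact recovery for heat and polynomial kernels on bounded-degree graphs with strong attractive interactions.

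## 1 Introduction

Undirected graphical models (UGMs) encode the conditional independence relations of a random vector $X=(X_1,\dots,X_p)$ in a graph $G=(V,E)$. For Gaussian data, $G$ is the off-diagonal support of the inverse covariance matrix, and convex programs recover it efficiently. To describe nonlinear interactions, Yuan, Li and Zhang (2013) studied the family

$$
\mathbb P(dx)\propto\exp\Big\{\sum_{\{s,t\}\in E}\theta_{st}\,\phi(x_s,x_t)\Big\}\prod_{s\in V}\nu(dx_s),\tag{1.1}
$$

where $\phi$ is, for example, a Mercer kernel, and $\nu$ absorbs the node potential.

They proved error bounds for two penalized likelihood estimators, both of which generally require sampling. Their experiments use a different method. They enlarge the set of feature vectors to all of $\mathbb R^m$, which makes (1.1) formally Gaussian. The two estimators then become a log-determinant program and a Lasso program, applied to the averaged kernel matrix. Their analysis does not cover these relaxed estimators.

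### 1.1 Motivation

With unlimited data and a vanishing penalty, both relaxed estimators read the graph from $\Phi^{-1}$, where

$$\Phi_{st}=\mathbb E[\phi(X_s,X_t)].$$

The basic question is therefore whether $\Phi^{-1}$ reflects $G$. Some hypothesis is needed: for the heat kernel, two independent variables already have $\Phi_{12}>0$.

The natural test case has features uniform on a sphere in $\mathbb R^m$. For fixed $p$ and $m\to\infty$, this model is known to approach a Gaussian one. High-dimensional learning concerns the opposite regime, $p\gg m$. There, small departures from normality at individual nodes may accumulate across the graph, particularly when correlations do not decay. We determine how large this accumulation can be.

### 1.2 Our Contribution

We associate with every normalized kernel a defect $\varepsilon$, computed from a single variable. It is at most $3/m$ for spherical features. For bounded degree and bounded rescaled weights $\theta/m$, of arbitrary signs, we prove the following.

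- **An error inequality** (Theorem 1). The total squared error of $\Phi^{-1}$ is $O(p\varepsilon)$. The squared error in one row is bounded by the capacity of that node for a random walk killed at rate $\varepsilon$.
- **Guarantees for both estimators** (Theorems 2 and 3). The log-determinant program attains squared error $O(|E|\ln p/n+p\varepsilon)$. The first term is the rate that Yuan, Li and Zhang obtained for the exact likelihood. On graphs of quadratic growth, the Lasso recovers $G$ exactly once $\varepsilon$ is below a constant independent of $p$.
- **A matching lower bound** (Theorem 5). The order $p/m$ is attained on a three-dimensional lattice.

Heat and polynomial kernels need not have a small defect. Theorem 4 treats them by a separate argument: on a sphere of any fixed dimension, with strong attractive weights, the Lasso recovers every bounded-degree graph without isolated nodes.

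### 1.3 Related Work

Bach and Jordan (2002) proposed treating kernel features as Gaussian. Wainwright and Jordan (2006) and Banerjee, El Ghaoui and d'Aspremont (2008) developed log-determinant relaxations for discrete data. Existing graph recovery results for such methods rely on tree-like structure. Loh and Wainwright (2013) treat graphs with singleton separators, and add higher-order statistics otherwise. Meng, Obuchi and Kabashima (2021) analyze the Lasso on tree-like paramagnetic Ising models.

Methods that use the raw samples apply more widely (Shah, Shah and Wornell, 2020). Estimation from sufficient statistics alone is hard in general (Montanari, 2015), which has motivated the use of higher moments (Jayakumar et al., 2026).

For spherical features, (1.1) is the $O(m)$ model. Its large-$m$ limit goes back to Stanley (1968), Kac and Thompson (1971), and Knops (1973). Quantitative results include those of Kupiainen (1980) and Jiang, Hou and Li (2026) for translation-invariant ferromagnets. Mei et al. (2017) give $O(1/m)$ approximation bounds for the ground-state energy. To our knowledge, no earlier result controls the inverse correlation matrix uniformly in $p$ for arbitrary signed couplings.

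Our proofs borrow three ideas. The test function argument in Theorem 1 adapts that of Mermin and Wagner (1966), whose connection with recurrence was developed by Merkl and Wagner (1994). The lower bound uses "order by disorder" (Henley, 1989; Biskup, Chayes and Kivelson, 2004). Theorem 4 uses the monotonicity of pair densities due to Cohen-Alloro and Peled (2020), whose argument we recall.

### 1.4 Notation and Outline

**Notation.**

- $|\cdot|$ is the Euclidean or Hilbert norm, $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise norms, and $\|\cdot\|_F$ is the Frobenius norm.
- For random vectors, $[U,U']=\mathbb E\langle U,U'\rangle$ and $\|U\|^2=[U,U]$. Spans are taken with deterministic scalar coefficients.
- $\Theta^-$ is the off-diagonal part of $\Theta$, and $X_{\setminus s}$ collects all variables except $X_s$.
- $d$ is an upper bound on the degree of $G$, and $p\ge2$.
- $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$ or $p$.

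**Outline.** Sections 2 and 3 introduce the model and the estimators. Section 4 proves the guarantees, Section 5 proves their sharpness, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2 Pairwise UGMs with Kernel Sufficient Statistics

Let $\nu$ be a probability measure. Let $\phi(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a measurable map $\varphi$ into a separable Hilbert space, normalized so that $\phi(x,x)=1$. Write

$$
Z_s=\varphi(X_s),\qquad \mu_s=\mathbb E[Z_s\mid X_{\setminus s}],\qquad \sigma_s^2=\|Z_s-\mu_s\|^2=\mathbb E[1-|\mu_s|^2].
$$

Thus $\Phi_{st}=[Z_s,Z_t]$.

**Lemma 1.** $\Phi\succeq(d+1)^{-1}(\min_s\sigma_s^2)\,I$.

Fix a scale $m\ge1$ and put $J=\theta/m$, a symmetric matrix with zero diagonal. We say that the model has *width* at most $w$ if $\sum_t|J_{st}|\le w$ for every $s$.

Let $\Sigma$ maximize $\ln\det\Sigma+\operatorname{Tr}(J\Sigma)$ over positive definite matrices with unit diagonal. The maximizer exists and is unique, because the objective is strictly concave and tends to $-\infty$ at the boundary of this bounded set. Stationarity and the identity $(\Omega\Sigma)_{ss}=1$ show that $\Omega=\Sigma^{-1}$ satisfies

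$$
\Omega_{st}=-J_{st}\quad(s\ne t),\qquad \Omega_{ss}=1+\sum_tJ_{st}\Sigma_{st}.\tag{2.1}
$$

Consequently $\Omega\preceq(1+2w)I$ and $1=1/\Sigma_{ss}\le\Omega_{ss}\le1+w$. The matrix $\Omega$ contains the true graph and the true weights, and it is our target.

For a vector $h$, let $\nu_h\propto e^{m\langle h,\varphi\rangle}\nu$, and let $\mu(h)$ be the mean of $\varphi$ under $\nu_h$. Then

$$\mu_s=\mu(h_s),\qquad h_s=\sum_tJ_{st}Z_t.$$

We compare $\mu$ with the map

$$
\mu_\infty(h)=\frac h{\ell(|h|^2)},\qquad \ell(u)=\frac{1+\sqrt{1+4u}}2 .
$$

Let $\mathcal H_w$ be the set of finite sums $\sum_ia_i\varphi(x_i)$ with $\sum_i|a_i|\le w$. The **defect** of the kernel is

$$
\varepsilon=\frac1m+\sup_{h\in\mathcal H_{w+1}}|\mu(h)-\mu_\infty(h)|.
$$

It depends on neither the graph nor $p$.

**Lemma 2.** Let $m\ge3$ be an integer.

(a) If $\varphi$ is uniformly distributed on the unit sphere of $\mathbb R^m$ under $\nu$, then $\varepsilon\le3/m$ for every $w$.

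(b) Let $\nu$ be uniform on an alphabet of at least $e^{C(w)m}$ symbols, whose features are drawn independently and uniformly from that sphere. Then $\varepsilon\le4/m$ with probability at least $1-e^{-m}$.

## 3 Relaxed Parameter Estimation

Given $n$ independent samples from (1.1), let $(\Phi_n)_{st}=\frac1n\sum_i\phi(X_s^{(i)},X_t^{(i)})$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/p$,

$$
|\Phi_n-\Phi|_\infty\le\zeta_n:=\sqrt{6\ln p/n}.\tag{3.1}
$$

Both matrices have unit diagonal.

### 3.1 Joint Parameter Estimation

The relaxed joint estimator is

$$
\hat\Omega=\operatorname*{argmin}_{\Theta\succ0}\big\{-\ln\det\Theta+\operatorname{Tr}(\Theta\Phi_n)+\lambda_n|\Theta^-|_1\big\}.\tag{3.2}
$$

It exists and is unique for $\lambda_n>0$ (Ravikumar et al., 2011). The estimator of Yuan, Li and Zhang equals $\frac m2\hat\Omega$. We write $\tilde\Omega$ for $\hat\Omega$ with its eigenvalues clipped at $1+2w$.

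### 3.2 Node-wise Parameter Estimation

The relaxed node-wise estimator is

$$
\hat b_s=\operatorname*{argmin}_{b\in\mathbb R^p:\ b^\top e_s=0}\Big\{\tfrac12(e_s-b)^\top\Phi_n(e_s-b)+\lambda_n|b|_1\Big\},\tag{3.3}
$$

where $e_s$ is a coordinate vector and any minimizer may be used. Their estimator equals $2\hat b_s$.

## 4 Statistical Analysis

### 4.1 Analysis of the Inverse Kernel Matrix

**Assumption 1.** The degree is at most $d$, the width is at most $w$, and $\varepsilon\le1/(4+4w)$.

In §4.1–4.3, constants depend only on $d$ and $w$ unless stated otherwise. The width may be arbitrarily large, and we assume no upper bound on the eigenvalues of $\Phi$.

A small defect first implies that linear functions of a single feature vector concentrate.

**Lemma 3.** For $h\in\mathcal H_w$ and $v\in\mathcal H_1$, we have $\operatorname{Var}_{\nu_h}\langle v,\varphi\rangle\le15\varepsilon$.

This yields random vectors that play the role of the Gaussian score.

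**Lemma 4.** Under Assumption 1, $1-|\mu_s|^2\ge1/(2+2w)$ for all $s$, and hence $\Phi\succeq cI$. Moreover, there are random vectors $S_s$ such that

$$\mathbb E[S_s\mid X_{\setminus s}]=0,\qquad [S_s,Z_t]=\mathbf 1\{s=t\},$$

and

$$
[S_s,S_t]=\begin{cases}1+\sum_uJ_{su}\Phi_{su}+O(\varepsilon),&s=t,\\ -J_{st}+O(\varepsilon),&\{s,t\}\in E,\\ 0,&\text{otherwise.}\end{cases}
$$

We measure the nonlinearity of this score by

$$r_s=S_s-\sum_t\Omega_{st}Z_t.$$

For $\chi\in\mathbb R^p$, define

$$
\mathcal E(\chi)=\sum_{\{s,t\}\in E}(\chi_s-\chi_t)^2+\varepsilon|\chi|^2,\qquad \operatorname{cap}(s)=\min_{\chi:\ \chi_s=1}\mathcal E(\chi).
$$

Finally, let $\mathcal D(\Theta)=\operatorname{Tr}(\Theta\Phi)-\ln\det(\Theta\Phi)-p$. Our main result is the following inequality.

**Theorem 1.** Under Assumption 1, for every $\chi\in\mathbb R^p$,

$$
c\sum_s\chi_s^2\sum_t\big((\Phi^{-1})_{st}-\Omega_{st}\big)^2\ \le\ \sum_s\chi_s^2\|r_s\|^2\ \le\ C\,\mathcal E(\chi).\tag{4.1}
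$$

In particular,

$$
\|\Phi^{-1}-\Omega\|_F^2\le Cp\varepsilon,\qquad \sum_t\big((\Phi^{-1})_{st}-\Omega_{st}\big)^2\le C\operatorname{cap}(s).
$$

In addition, $\mathcal D(\Omega)\le Cp\varepsilon$, and for all $s,t$,

$$(\Phi_{st}-\Sigma_{st})^2\le C\big(\operatorname{cap}(s)+\operatorname{cap}(t)\big).$$

*Proof.* Set

$$
U_s=\chi_sS_s-\sum_t\Omega_{st}\chi_tZ_t,\qquad Q=\sum_{s,t}\Sigma_{st}[U_s,U_t].
$$

Expanding $Q$ with $\Sigma\Omega=I$ and $[S_s,Z_t]=\mathbf 1\{s=t\}$ gives

$$
Q=\sum_{s,t}\chi_s\chi_t\big(\Sigma_{st}[S_s,S_t]+\Omega_{st}\Phi_{st}\big)-2|\chi|^2.
$$

Now substitute Lemma 4 and (2.1), and recall that $\Sigma_{ss}=\Phi_{ss}=1$. The coefficient of $\chi_s^2$ is $\sum_tJ_{st}(\Phi_{st}+\Sigma_{st})+O(\varepsilon)$. Each ordered adjacent pair has coefficient $-J_{st}(\Phi_{st}+\Sigma_{st})+O(\varepsilon)$, and all other coefficients vanish. Therefore

$$
Q=\sum_{\{s,t\}\in E}J_{st}(\Phi_{st}+\Sigma_{st})(\chi_s-\chi_t)^2+O(\varepsilon)|\chi|^2\le C\,\mathcal E(\chi).\tag{4.2}
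$$

Since $\Sigma\succeq(1+2w)^{-1}I$, we have $\sum_s\|U_s\|^2\le(1+2w)Q$. Also,

$$\chi_sr_s=U_s-\sum_tJ_{st}(\chi_t-\chi_s)Z_t.$$

As $|Z_t|=1$, Cauchy–Schwarz gives the second inequality in (4.1).

The orthogonal projection of $r_s$ onto the span of $Z_1,\dots,Z_p$ is $\sum_t(\Phi^{-1}-\Omega)_{st}Z_t$. Together with $\Phi\succeq cI$, this gives the first inequality. The two special cases follow by taking $\chi\equiv1$ and the minimizer defining $\operatorname{cap}(s)$.

For $\chi\equiv1$ we have $U_s=r_s$. By the same projection, the Gram matrix of the $r_s$ dominates $(\Phi^{-1}-\Omega)\Phi(\Phi^{-1}-\Omega)$. Hence

$$
Cp\varepsilon\ge Q\ge\operatorname{Tr}(\Sigma\Phi^{-1})+\operatorname{Tr}(\Omega\Phi)-2p\ge\mathcal D(\Omega).
$$

The last step applies $1/x-1\ge-\ln x$ to the eigenvalues of $\Omega\Phi$.

For the final claim, choose minimizers for $\operatorname{cap}(s)$ and $\operatorname{cap}(t)$ with values in $[0,1]$, and let $\chi$ be their maximum. Then $\chi_s=\chi_t=1$ and $\mathcal E(\chi)\le\operatorname{cap}(s)+\operatorname{cap}(t)$. The vector $\sum_u\Sigma_{su}U_u$ has squared norm at most $Q$, because $\Sigma e_se_s^\top\Sigma\preceq\Sigma$. Its inner product with $Z_t$ is $\Sigma_{st}-\Phi_{st}$. The claim follows from (4.2). ∎

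**Remark 1.** The identity (4.2) replaces any use of correlation decay. Up to the defect, only differences of $\chi$ across edges remain. The number $1/\operatorname{cap}(s)$ is the expected time spent at $s$ by a continuous-time random walk started there and killed at rate $\varepsilon$. The relaxation is thus accurate wherever this walk returns many times.

We say that $G$ has *quadratic growth* with constant $K$ if every ball of radius $R\ge1$ has at most $KR^2$ nodes. All bounded-range graphs on subsets of $\mathbb Z^2$ have this property.

**Lemma 5.** If $G$ has quadratic growth with constant $K$ and $\varepsilon\le1/4$, then $\operatorname{cap}(s)\le CK/\ln(1/\varepsilon)$ for every $s$.

### 4.2 Analysis of the Joint Estimator

**Theorem 2.** Let Assumption 1 hold, let $n\ge C\ln p$, and take $\lambda_n=\zeta_n$. With probability at least $1-1/p$,

$$
\|\tilde\Omega-\Omega\|_F^2\le C\Big(\frac{|E|\ln p}n+p\varepsilon\Big).
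$$

*Proof.* Work on the event (3.1). Put $\Delta=\hat\Omega-\Omega$, and let $\Delta_E$ be its restriction to ordered adjacent pairs. Optimality and Theorem 1 give

$$
\mathcal D(\hat\Omega)\le\mathcal D(\Omega)+\lambda_n\big(|\Delta^-|_1+|\Omega^-|_1-|\hat\Omega^-|_1\big)\le Cp\varepsilon+2\lambda_n|\Delta_E|_1.
$$

Split $\Phi^{1/2}\hat\Omega\Phi^{1/2}-I=A_0+B_0$ into its spectral parts with eigenvalues in $(-1,1]$ and $(1,\infty)$. Since $x-\ln(1+x)\ge\frac14\min(x^2,|x|)$,

$$\|A_0\|_F^2+\operatorname{Tr}B_0\le4\mathcal D(\hat\Omega).$$

Write $\Delta=A+B$, where

$$A=\Phi^{-1/2}A_0\Phi^{-1/2}+\Phi^{-1}-\Omega,\qquad B=\Phi^{-1/2}B_0\Phi^{-1/2}\succeq0.$$

By $\Phi\succeq cI$ and Theorem 1, the quantity $M=\|A\|_F^2+\operatorname{Tr}B$ is at most $C(\mathcal D(\hat\Omega)+p\varepsilon)$. Since $|B_{st}|\le(B_{ss}+B_{tt})/2$, we also have $|\Delta_E|_1\le\sqrt{2|E|M}+dM$. Thus

$$M\le C\big(p\varepsilon+\lambda_n\sqrt{|E|M}+\lambda_nM\big).$$

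For $n\ge C\ln p$ the last term can be absorbed, which gives $M\le C(p\varepsilon+|E|\lambda_n^2)$.

The matrix $\tilde\Omega$ is the Frobenius projection of $\hat\Omega$ onto the convex set $\{0\preceq\Theta\preceq(1+2w)I\}$, which contains $\Omega$. Hence

$$
\|\tilde\Omega-\Omega\|_F^2\le\operatorname{Tr}\big(\Delta(\tilde\Omega-\Omega)\big)\le\|A\|_F\|\tilde\Omega-\Omega\|_F+(1+2w)\operatorname{Tr}B.
$$

It follows that $\|\tilde\Omega-\Omega\|_F^2\le CM$. ∎

### 4.3 Analysis of the Node-wise Estimator

The next lemma reduces the analysis of (3.3) to approximate linearity of a conditional mean. It does not use Assumption 1.

**Lemma 6.** Suppose $\Phi\succeq\gamma I$ with $\gamma>0$. Let $b^*$ be supported on the neighbors of $s$, with $|b^*|_1\le w$ and $\|\mu_s-\sum_tb_t^*Z_t\|\le\eta$. If (3.1) holds and $\sqrt{\zeta_n}\le\lambda_n\le1/(2+2w)$, then

$$|\hat b_s-b^*|\le\frac{2\eta}{\sqrt\gamma}+\frac{4\sqrt d\,\lambda_n}\gamma.$$

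**Theorem 3.** Let Assumption 1 hold, let $n\ge C\ln p$, and take $\lambda_n=\sqrt{\zeta_n}$. With probability at least $1-1/p$, every node $s$ satisfies

$$
\sum_{t\ne s}\Big(\hat b_{st}-\frac{J_{st}}{\Omega_{ss}}\Big)^2\le C\big(\|r_s\|^2+\zeta_n\big)\le C\big(\operatorname{cap}(s)+\zeta_n\big).
$$

*Proof.* Take $b_t^*=J_{st}/\Omega_{ss}$. Since $\mathbb E[S_s\mid X_{\setminus s}]=0$,

$$\mu_s-\sum_tb_t^*Z_t=-\mathbb E[r_s\mid X_{\setminus s}]/\Omega_{ss}.$$

Apply Lemma 6 with $\eta=\|r_s\|$, and then (4.1). ∎

**Corollary 1.** Suppose in addition that $|J_{st}|\ge\alpha$ on every edge, and let constants also depend on $\alpha$. For $n\ge C\ln p$, the following hold with probability at least $1-1/p$.

(a) Thresholding $\tilde\Omega$ at $\alpha/2$ misclassifies at most $C(p\varepsilon+|E|\ln p/n)$ pairs.

(b) Thresholding the vectors $\hat b_s$ at $\alpha/(2+2w)$ recovers all but $Cp\varepsilon$ neighborhoods. In particular, it recovers $G$ if $p\varepsilon\le c$.

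(c) If $G$ has quadratic growth with constant $K$ and $\varepsilon\le e^{-CK}$, the rule in (b) recovers $G$ for every $p$.

*Proof.* Each misclassified pair contributes at least $\alpha^2/4$ to the error in Theorem 2, which gives (a). On edges, $|J_{st}|/\Omega_{ss}\ge\alpha/(1+w)$. By Theorem 3, the neighborhood of $s$ is therefore recovered whenever $\|r_s\|^2\le c$. Part (b) follows from $\sum_s\|r_s\|^2\le Cp\varepsilon$, and part (c) from Lemma 5. ∎

### 4.4 Analysis for Heat and Polynomial Kernels

Strong attractive weights keep neighboring variables close, and a smooth feature map is nearly linear at short distances. This gives a second regime in which the relaxation succeeds.

**Assumption 2.** The measure $\nu$ is uniform on the unit sphere of $\mathbb R^D$, $D\ge2$, and $\phi(x,y)=k(x^\top y)$, where

$$k(q)=\sum_{j\ge0}a_jq^j,\qquad a_j\ge0,\qquad\sum_ja_j=1,\qquad\sum_jj^4a_j<\infty.$$

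The function $k$ is nonconstant and nondecreasing on $[-1,1]$. The graph has no isolated node, and its edge weights satisfy $\beta\le\theta_{st}\le\kappa\beta$ for some $\beta\ge1$.

This covers the heat kernel $e^{-|x-y|^2/\sigma^2}$ and the polynomial kernels $\big((a+x^\top y)/(a+1)\big)^j$ with $a\ge1$. In this subsection, constants depend only on $k,D,d,\kappa$.

**Lemma 7.** Under Assumption 2, $\mathbb E|X_s-X_t|^4\le C/\beta^2$ on every edge.

**Lemma 8.** Under Assumption 2, let $b_{st}^*=\theta_{st}/\sum_u\theta_{su}$. Then $\|\mu_s-\sum_tb_{st}^*Z_t\|\le C/\beta$ and $\sigma_s^2\ge c/\beta$ for every $s$.

**Theorem 4.** Under Assumption 2, for every $p$ and every node $s$,

$$
\sum_{t\ne s}\left(\frac{(\Phi^{-1})_{st}}{(\Phi^{-1})_{ss}}+\frac{\theta_{st}}{\sum_u\theta_{su}}\right)^2\le\frac C\beta.
$$

If $\beta\ge C$, $n\ge C\beta^4\ln p$ and $\lambda_n=\sqrt{\zeta_n}$, then thresholding (3.3) at $1/(2\kappa d)$ recovers $G$ with probability at least $1-1/p$.

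*Proof.* Lemmas 1 and 8 give $\Phi\succeq(c/\beta)I$. The numbers $-(\Phi^{-1})_{st}/(\Phi^{-1})_{ss}$ are the coefficients of the projection of $Z_s$, equivalently of $\mu_s$, onto the span of the other $Z_t$. By Lemma 8, this projection is within $C/\beta$ of $\sum_tb_{st}^*Z_t$. This proves the first claim.

Lemma 6 with $w=1$ gives $|\hat b_s-b_s^*|\le C(\beta^{-1/2}+\beta\lambda_n)$. Since $b_{st}^*\ge1/(\kappa d)$ on edges, the second claim follows. ∎

## 5 Sharpness

In this section, $\nu$ is uniform on the unit sphere of $\mathbb R^m$ and $\phi(x,y)=x^\top y$, so that $\varepsilon\le3/m$. A graph has *bounded range* in a lattice if its nodes can be placed at distinct lattice points with all edge lengths bounded by an absolute constant.

**Theorem 5.** There are absolute constants $w,\alpha,c,C>0$ with the following property. For all $m\ge C$ and $p\ge Cm$, there is a model of bounded range in $\mathbb Z^3$, with degree at most $12$, width at most $w$, and $|J_{st}|\ge\alpha$ on edges, such that:

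(a) At least $cp/m$ non-edges have $|(\Phi^{-1})_{st}|\ge4\alpha$, and at least $cp/m$ edges have $|(\Phi^{-1})_{st}|\le2\alpha$.

(b) Given $\Phi$ itself, the estimator (3.3) misclassifies at least $cp/m$ pairs, for every common penalty $\lambda\ge0$ and every common threshold.

The same statement holds in $\mathbb Z^2$ with $w=C\ln m$ and $\alpha=c/\ln m$.

The model consists of copies of the following component. Take a three-dimensional torus of even side length with $N$ sites, where $1500m\le N\le12000m$. All weights below are values of $J$.

1. Place two variables $Y_v,Y_v'$ at each site. Connect each of the two layers along the edges of the torus with weight $\beta$.
2. At each site, add a variable $W_v$ and four connectors. Two connectors are joined to $Y_v$ with weight $1$, and to $W_v$ with weights $+1$ and $-1$ respectively. The other two are joined in the same way to $Y_v'$ and $W_v$.
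3. At one site $o$, add four more variables, each joined to $Y_o$ with weight $1$. Two of them, called $a$ and $a'$, are joined to $Y_o'$ with weight $+1$. The other two are joined to $Y_o'$ with weight $-1$.

Put $q_v=Y_v^\top Y_v'$. Each site favors large $|q_v|$ by a factor of order one. With $N$ a large multiple of $m$, these factors overcome the tendency of two random directions to be orthogonal.

**Lemma 9.** If $\beta$ is a sufficiently large absolute constant and $m$ is large, then $\mathbb Eq_o=0$ and $\mathbb Eq_o^2\ge1/5$. On a two-dimensional torus the same holds with $\beta=C\ln m$.

This fluctuation makes the conditional mean at $a$ nonlinear.

**Lemma 10.** In the setting of Lemma 9, the distance from $\mu_a$ to the span of all the $Z_t$ is at least $\delta=c/\sqrt{1+w}$. Here $c\in(0,1)$ is absolute and $w$ is the width of the component.

*Proof of Theorem 5.* Let $b$ solve (3.3) at node $a$, with matrix $\Phi$ and penalty $\lambda$. Put $\rho=Z_a-\sum_tb_tZ_t$. The optimality conditions give $|[\rho,Z_{a'}]|\le\lambda$ and

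$$[\rho,Z_a]=\|\rho\|^2+\lambda|b|_1\ge\sigma_a^2+\delta^2,$$

where the inequality uses Lemma 10.

Given the other variables, $Z_a$ and $Z_{a'}$ are independent and identically distributed. Thus $Z_a-Z_{a'}$ is orthogonal to every other $Z_t$, and its inner products with $Z_a$ and $Z_{a'}$ are $\sigma_a^2$ and $-\sigma_a^2$. Consequently,

$$\sigma_a^2(1+b_{a'})=[\rho,Z_a-Z_{a'}]\ge\sigma_a^2+\delta^2-\lambda.$$

Set $\alpha=\delta^2/4$. Since $\sigma_a^2\le1$, we obtain $b_{a'}\ge4\alpha-\lambda$ whenever $\lambda\le4\alpha$. The same bound holds with $a$ and $a'$ exchanged. At $\lambda=0$ it gives

$$-(\Phi^{-1})_{aa'}=b_{a'}(\Phi^{-1})_{aa}\ge4\alpha,$$

although $a$ and $a'$ are not adjacent.

Now add a separate two-node component with weight $\alpha$. Its correlation lies in $[0,\alpha]$, since $|\mu(h)|\le|h|$ (see §A.9). Its off-diagonal entry in $\Phi^{-1}$ therefore has magnitude at most $2\alpha$, and its Lasso coefficient is at most $(\alpha-\lambda)_+$. If $\lambda\ge\alpha$, this edge is lost. If $\lambda<\alpha$, any threshold that keeps it also keeps the non-edge $\{a,a'\}$.

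The two components together have $7N+6=O(m)$ nodes. Take as many disjoint copies as fit, and fill the remainder with isolated nodes. All features have mean zero, so $\Phi$ is block diagonal, and (a) and (b) follow. Finally, each coordinate cycle of the torus can be folded onto a line with steps of length at most two. Replacing each site by a box of constant size then gives bounded range. ∎

**Remark 2.** By Theorems 1 and 5, the worst-case value of $\|\Phi^{-1}-\Omega\|_F^2$ has order exactly $p/m$ in this range of parameters. For fixed width and minimum weight, exact recovery by the Lasso holds with $m$ independent of $p$ on $\mathbb Z^2$. On $\mathbb Z^3$ it can require $m\ge cp$, and $m\ge Cp$ suffices on every bounded-degree graph.

## 6 Conclusion

The Gaussian relaxation of a kernel graphical model is valid in two regimes that allow strong dependence. When the features are nearly spherical, its error is controlled by random-walk capacity, and the resulting bound $p/m$ is optimal. When the weights are strong and attractive, it recovers the graph for heat and polynomial kernels on spheres. Our results do not cover those two kernels at moderate coupling or with mixed signs. The lower bound covers the Lasso at every penalty, but the log-determinant program only in the limit of a vanishing penalty.

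## Appendix A. Proofs of Lemmas

We use the following facts. The function $\ell$ is $1$-Lipschitz on $[0,\infty)$ and satisfies $\ell(u)^2-\ell(u)=u$. Hence

$$1\le\ell(|h|^2)\le1+|h|,\qquad 1-|\mu_\infty(h)|^2=1/\ell(|h|^2).\tag{A.1}$$

The map $\mu_\infty$ is $1$-Lipschitz, because it inverts the gradient of the $1$-strongly convex function $z\mapsto-\frac12\ln(1-|z|^2)$.

### A.1 Proof of Lemma 1

Partition $V$ into $d+1$ independent sets. Given the variables outside one such set $I$, those in $I$ are independent. Therefore $\|\sum_sv_sZ_s\|^2\ge\sum_{s\in I}v_s^2\sigma_s^2$ for every $v\in\mathbb R^p$. Average over the $d+1$ sets. ∎

### A.2 Proof of Lemma 2

(a) The vector $\mu(h)$ points along $h$ and has length $I_{m/2}(m|h|)/I_{m/2-1}(m|h|)$, where $I_j$ is a modified Bessel function. Amos (1974) gives, for $j\ge0$ and $x>0$,

$$
\frac x{j+1+\sqrt{x^2+(j+1)^2}}\le\frac{I_{j+1}(x)}{I_j(x)}\le\frac x{j+\sqrt{x^2+j^2}}.
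$$

With $\ell=\ell(|h|^2)$, these imply

$$|h|/\ell\le|\mu(h)|\le|h|/(\ell-2/m).\tag{A.2}$$

Since $|\mu(h)|\le1\le\ell$, we obtain $|\mu(h)-\mu_\infty(h)|\le2/m$.

(b) For $|z|=1$ and $|h|\le w+1$, the functions $e^{m\langle h,z\rangle}$ and $z_ie^{m\langle h,z\rangle}$ are bounded, and Lipschitz in $h$, with constants $e^{C_1m}$. Apply Hoeffding's inequality on a net of $e^{C_2m^2}$ values of $h$. With at least $e^{Cm}$ symbols, all their averages over the alphabet are within $1/(8m^{3/2})$ of their spherical averages, uniformly in $h$, with probability at least $1-e^{-m}$. The spherical average of $e^{m\langle h,z\rangle}$ is at least one. The ratio defining $\mu(h)$ thus changes by at most $1/m$, and (a) applies. ∎

### A.3 Proof of Lemma 3

For $\tau\in[0,1]$, let $f(\tau)=\langle v,\mu(h+\tau v/m)\rangle$. Then $f'(\tau)$ is the variance of $\langle v,\varphi\rangle$ under $\nu_{h+\tau v/m}$. This measure has density at least $e^{-2}$ with respect to $\nu_h$. Since $h+v/m\in\mathcal H_{w+1}$ and $\mu_\infty$ is $1$-Lipschitz,

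$$
e^{-2}\operatorname{Var}_{\nu_h}\langle v,\varphi\rangle\le f(1)-f(0)\le\frac1m+2\Big(\varepsilon-\frac1m\Big)\le2\varepsilon.
$$

The claim follows from $2e^2<15$. ∎

### A.4 Proof of Lemma 4

Put $\Lambda_s=\ell(|h_s|^2)\in[1,1+w]$. By (A.1),

$$\big|(1-|\mu_s|^2)-1/\Lambda_s\big|\le2\varepsilon.\tag{A.3}$$

This gives the first claim, and Lemma 1 gives $\Phi\succeq cI$.

Define $\tilde S_s=\Lambda_s(Z_s-\mu_s)$. It is bounded, has conditional mean zero given $X_{\setminus s}$, and satisfies

$$\tilde S_s=\Lambda_sZ_s-h_s+O(\varepsilon).\tag{A.4}$$

Thus $[\tilde S_s,Z_t]=0$ for $t\ne s$. By (A.3), the number $c_s=[\tilde S_s,Z_s]=\mathbb E[\Lambda_s(1-|\mu_s|^2)]$ satisfies $|c_s-1|\le2(1+w)\varepsilon\le\frac12$. We take $S_s=\tilde S_s/c_s$, and it suffices to compute the inner products of the $\tilde S_s$.

*Equal indices.* By (A.3), $\|\tilde S_s\|^2=\mathbb E\Lambda_s+O(\varepsilon)$. Pairing (A.4) with $Z_s$ gives $c_s=\mathbb E\Lambda_s-\sum_uJ_{su}\Phi_{su}+O(\varepsilon)$. These two identities give the stated value.

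*Non-adjacent indices.* Here $\tilde S_t$ is a function of $X_{\setminus s}$, so the inner product is zero.

*Adjacent indices.* Applying (A.4) at $t$ gives

$$
[\tilde S_s,\tilde S_t]=\mathbb E\big[\Lambda_s\operatorname{Cov}(\Lambda_t,\langle Z_s,Z_t\rangle\mid X_{\setminus s})\big]-J_{st}c_s+O(\varepsilon).
$$

Write $h_t=J_{st}Z_s+h'$, where $h'\in\mathcal H_w$ is a function of $X_{\setminus s}$. Since $|Z_s|=1$,

$$|h_t|^2=J_{st}^2+|h'|^2+2J_{st}\langle Z_s,h'\rangle.$$

By Lemma 3 and the Lipschitz property of $\ell$, both $\Lambda_t$ and $\langle Z_s,Z_t\rangle$ have conditional variance $O(\varepsilon)$. Their conditional covariance is therefore $O(\varepsilon)$. ∎

### A.5 Proof of Lemma 5

Let $R=\varepsilon^{-1/4}$ and

$$\chi_t=\Big(1-\frac{\ln\max\{1,\operatorname{dist}(s,t)\}}{\ln R}\Big)_+.$$

Then $\varepsilon|\chi|^2\le K\sqrt\varepsilon$. At most $dK4^{j+1}$ edges have their nearer endpoint at a distance in $[2^j,2^{j+1})$ from $s$. Each contributes at most $4^{-j}/\ln^2R$ to $\mathcal E(\chi)$, and only $0\le j\le\log_2R$ matters. Summing over $j$ proves the claim. ∎

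### A.6 Proof of Lemma 6

Write $\lambda=\lambda_n$, $\Delta=\hat b_s-b^*$ and $v=e_s-b^*$. Comparing the objective with its value at zero gives $|\hat b_s|_1\le1/(2\lambda)$. Comparing it with its value at $b^*$ gives

$$\tfrac12\Delta^\top\Phi_n\Delta-\Delta^\top\Phi_nv\le\lambda(|b^*|_1-|\hat b_s|_1).$$

Replacing $\Phi_n$ by $\Phi$ changes the left side by at most

$$
\lambda^2|\Delta|_1\big(\tfrac12|\Delta|_1+1+w\big)\le\lambda^2|\Delta|_1\Big(\frac1{4\lambda}+1+\frac{3w}2\Big)\le\lambda|\Delta|_1.
$$

Let $x=(\Delta^\top\Phi\Delta)^{1/2}\ge\sqrt\gamma|\Delta|$. Since $\Delta$ vanishes at $s$,

$$\Delta^\top\Phi v=\Big[\sum_t\Delta_tZ_t,\ \mu_s-\sum_tb_t^*Z_t\Big]\le\eta x.$$

Also $|\Delta|_1+|b^*|_1-|\hat b_s|_1\le2\sqrt d\,|\Delta|$, because $b^*$ has at most $d$ nonzero entries. Hence $\frac12x^2\le\eta x+2\lambda\sqrt{d/\gamma}\,x$, which gives the result. ∎

### A.7 Proof of Lemma 7

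Delete the edge $\{s,t\}$. In the resulting model, the density of $(X_s,X_t)$ is continuous and orthogonally invariant, so it has the form $f(x^\top y)$. We first show that $f$ is nondecreasing.

Suppose $x^\top y>x^\top y'$, and let $\tau$ be the reflection exchanging $y$ and $y'$. The points $x$ and $y$ lie in the same open hemisphere bounded by its mirror. Describe each variable by a point $x_u$ of that hemisphere and a sign recording whether it is reflected. Given these points, the signs form a zero-field Ising model with couplings

$$\tfrac12\theta_{uv}\big(k(x_u^\top x_v)-k(x_u^\top\tau x_v)\big)\ge0.$$

By Griffiths' first inequality, two signs in such a model agree with probability at least $1/2$. Fixing $x_s=x$ and $x_t=y$ and integrating over the other points gives $f(x^\top y)\ge f(x^\top y')$.

Restore the edge. The law of $X_s^\top X_t$ is now its law in the two-node model with weight $\theta_{st}$, reweighted by the nondecreasing function $f$. Such reweighting cannot increase the mean of the decreasing function $|X_s-X_t|^4=4(1-X_s^\top X_t)^2$.

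Since $k'(1)>0$ and $k$ is nondecreasing,

$$c|x-y|^2\le1-k(x^\top y)\le C|x-y|^2.\tag{A.5}$$

Therefore

$$
\mathbb E|X_s-X_t|^4\le\frac{\int|x-y|^4e^{-c\theta_{st}|x-y|^2}\nu(dy)}{\int e^{-C\theta_{st}|x-y|^2}\nu(dy)}\le\frac C{\beta^2}.\qquad∎
$$

### A.8 Proof of Lemma 8

We may take $\varphi(x)=\bigoplus_j\sqrt{a_j}\,x^{\otimes j}$. Its first two derivatives are bounded on the unit ball. Condition on $X_{\setminus s}$, and let $\pi$ be the conditional density of $X_s$. Put $P_x=I-xx^\top$ and $H(x)=\sum_tb_{st}^*|x-X_t|^2$.

Since $y-x=P_xy-\frac12|x-y|^2x$ on the sphere, Taylor's theorem gives

$$\sum_tb_{st}^*\varphi(X_t)-\varphi(x)=d\varphi_x\Big(\sum_tb_{st}^*P_xX_t\Big)+O(H(x)).$$

The spherical gradient of $\ln\pi$ is

$$
\sum_t\theta_{st}k'(x^\top X_t)P_xX_t=k'(1)\Big(\sum_u\theta_{su}\Big)\Big(\sum_tb_{st}^*P_xX_t+O(H(x))\Big).
$$

Integration by parts gives $\int d\varphi_x(\nabla\ln\pi)\,\pi\,d\nu=-\int(\Delta_{\mathbb S}\varphi)\,\pi\,d\nu=O(1)$, where $\Delta_{\mathbb S}$ is the spherical Laplacian. Combining these three identities,

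$$\Big|\mu_s-\sum_tb_{st}^*Z_t\Big|\le\frac C\beta+C\,\mathbb E[H(X_s)\mid X_{\setminus s}].$$

Lemma 7 now proves the first claim.

The second derivatives of $\ln\pi$ along unit-speed great circles are $O(\beta)$. Thus $\pi\ge c\max\pi$ on a cap of radius $\beta^{-1/2}$ around its maximizer, and so $\max\pi\le C\beta^{(D-1)/2}$. Two independent draws $x,x'$ from $\pi$ are consequently at distance at least $c\beta^{-1/2}$ with probability at least $1/2$. By (A.5),

$$1-|\mu_s|^2=\mathbb E_{x,x'}[1-k(x^\top x')]\ge c/\beta.\qquad∎$$

### A.9 Proof of Lemma 9

*Integrating out the added variables.* Let $F_m(u)=\frac1m\ln\int e^{m\sqrt u\,x_1}\nu(dx)$ and $g_m=2F_m'$. Then $\mu(h)=g_m(|h|^2)h$ and $g_m(0)=1$. The Bessel product formula states that

$$\int e^{yx_1}\nu(dx)=\prod_{i\ge1}(1+y^2/j_i^2),$$

where the $j_i$ are the positive zeros of the Bessel function of order $m/2-1$. Hence $g_m(u)=2m\sum_i(j_i^2+m^2u)^{-1}$ is positive, decreasing and convex. In particular $g_m\le1$.

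With $g=1/\ell$, (A.2) gives $0\le g_m-g\le2/m$. Convexity then implies $g_m'\to g'$ locally uniformly on $(0,\infty)$.

For $|t|\le1$, define

$$B_m(t)=\exp\big\{m\big(F_m(2+2t)+F_m(2-2t)-2F_m(2)\big)\big\}.$$

This function is even. Concavity of $F_m$ and the bounds $0\le F_m(u)\le u/2$ give $e^{-2m}\le B_m\le1$. Since $g'(2)=-1/12$, we have $B_m(z/\sqrt m)\to e^{-z^2/6}$ locally uniformly.

Up to a constant, integrating out $W_v$ and its connectors produces the factor

$$e^{u_m(q_v)}=\int B_m(Y_v^\top x)\,B_m(Y_v'^\top x)\,\nu(dx).$$

The function $u_m$ is even. Along any sequence with $q_v\to q$, the pair $\sqrt m(Y_v^\top x,Y_v'^\top x)$ converges in law to standard Gaussians with correlation $q$. Therefore

$$e^{u_m(q)}\longrightarrow\frac3{\sqrt{16-q^2}}\quad\text{uniformly on }[-1,1].$$

For large $m$, it follows that $-1\le u_m\le0$ and that

$$u_+:=\min_{q\ge0.7}u_m(q)\ \ge\ \max_{|q|\le0.6}u_m(q)+\tfrac1{250}.$$

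Let $\mathbb P_0$ be the law of the two layers without any added variables, so that the layers are independent. Their actual law has density proportional to

$$B_m(q_o)^2\prod_ve^{u_m(q_v)}\le1\tag{A.6}$$

with respect to $\mathbb P_0$. It is invariant under $Y'\mapsto-Y'$, which gives $\mathbb Eq_o=0$.

*Alignment within each layer.* We use the Gaussian domination theorem of Fröhlich, Simon and Spencer (1976). For the nearest-neighbor $O(m)$ ferromagnet with coupling $m\beta$ on an even torus, it states that

$$\mathbb E_0\,e^{\sum_vf_v^\top Y_v}\le\exp\Big\{\frac1{2m\beta}\sum_{u,v}\mathcal L^+_{uv}f_u^\top f_v\Big\}\quad\text{whenever }\sum_vf_v=0.$$

Here $\mathcal L^+$ is the pseudoinverse of the graph Laplacian. Let $R$ be the largest effective resistance between two sites. Then

$$\mathbb E_0\,e^{\xi^\top(Y_v-Y_o)}\le e^{R|\xi|^2/(2m\beta)}.$$

Averaging over $\xi\sim N(0,\frac{m\beta}{2R}I)$ yields $\mathbb E_0\,e^{m\beta|Y_v-Y_o|^2/(4R)}\le2^{m/2}$.

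Let $\mathcal G$ be the event that $|Y_v-Y_o|\le1/20$ and $|Y_v'-Y_o'|\le1/20$ for all $v$. On $\mathcal G$ we have $|q_v-q_o|\le0.1$ for all $v$, and

$$\mathbb P_0(\mathcal G^c)\le2N\,2^{m/2}e^{-m\beta/(1600R)}.$$

Since $N\le12000m$, taking $\beta\ge CR$ makes this at most $e^{-6m-N}$. The standard resistance bounds are $R\le C$ in three dimensions and $R\le C\ln N$ in two.

*The overlap stays away from zero.* Under $\mathbb P_0$, the density of $q_o$ is proportional to $(1-q^2)^{(m-3)/2}$. Hence $\mathbb P_0(q_o\ge0.8)\ge2e^{-m}$ for large $m$. Restricting to $\mathcal G\cap\{q_o\ge0.8\}$ shows that the normalizing constant of (A.6) is at least $e^{-5m+Nu_+}$. Therefore

$$\mathbb P(|q_o|\le\tfrac12)\le e^{5m-N/250}+e^{5m+N}\mathbb P_0(\mathcal G^c)\le2e^{-m}.$$

This gives $\mathbb Eq_o^2\ge1/5$. ∎

### A.10 Proof of Lemma 10

Write $Y=Y_o$, $Y'=Y_o'$ and $q=q_o$. Let $\mu_Y$ and $\psi$ be the conditional means of $Y$ and $q$ given all variables other than $Y$. Lemmas 2 and 3 give $\mathbb E(q-\psi)^2\le45/m$. By Lemma 9, $\mathbb E\psi=0$ and $\mathbb E\psi^2\ge1/6$ for large $m$.

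Define

$$T=\frac{\psi\,(Y-\mu_Y)}{1-|\mu_Y|^2}.$$

Conditioning shows that $T$ is orthogonal to every feature vector other than $Y$, and that $[T,Y]=\mathbb E\psi=0$. Assumption 1 holds for large $m$, so Lemma 4 gives $\|T\|^2\le2+2w$.

We have $\mu_a=g_m(2+2q)(Y+Y')$. Put $\bar\mu=g(2+2\psi)(Y+Y')$. Since $|g_m-g|\le2/m$ and $g$ is $1$-Lipschitz, $\|\mu_a-\bar\mu\|\le C/\sqrt m$ with an absolute constant. Conditioning once more,

$$
[T,\bar\mu]=\mathbb E\big[\psi\,(g(2+2\psi)-g(2))\big]\le2g'(4)\,\mathbb E\psi^2\le\tfrac13g'(4)<0.
$$

The distance from $\mu_a$ to the span is therefore at least

$$\frac{|g'(4)|}{3\sqrt{2+2w}}-\frac C{\sqrt m}.$$

Since $w=O(\ln m)$ in both constructions, the second term is negligible for large $m$. ∎
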